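# Gradient Descent Learns Gaussian Halfspaces in an Optimal Number of Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent on the logistic loss is a standard way to train a classifier. However, even for a halfspace with Gaussian inputs, sharp bounds on the number of steps it needs to generalize optimally have not been available. In this work, we determine its test error up to absolute constants, for every constant step size and every iteration. With $n$ noiseless examples in dimension $d$, where $\log n\lesssim d\lesssim n$, the error after $t$ steps of size $\eta$ from zero is
$$\Theta\Bigg(\Big(\frac dn\Big)^{1-2^{-t}}+\sqrt{\frac{d/n}{1+\eta+(\eta t)^{1/3}}}\Bigg).$$
Thus a step size of order one needs $\Theta((n/d)^3)$ steps to reach the optimal error $\Theta(d/n)$, while any step size above $n/d$ needs only $\log_2\log(n/d)+O(1)$. We also prove that no first-order method improves on the first term, even with a number of gradient evaluations linear in $d$ spread over $t$ parallel rounds. Plain gradient descent with a large step size is therefore optimal, up to a constant factor, at every iteration.

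## 1 Introduction

Most classifiers are trained by running a gradient method on the cross-entropy loss, often with a step size much larger than classical optimization theory allows. The test error then depends on three quantities at once: the sample size, the step size and the number of steps. Learning a halfspace from Gaussian inputs is the basic model in which to study this dependence.

The statistical side of this model is well understood. With noiseless labels, the best possible error is $\Theta(d/n)$ (Long, 1995, 2003; Balcan and Long, 2013). Averaging the signed examples, which is what the first gradient step does, gives error of order $\sqrt{d/n}$ (Servedio, 1999). Hsu and Mazumdar (2024) describe how the optimal rate changes under logistic label noise.

The optimization side has largely been studied separately. Gradient descent on separable data converges in direction to the maximum-margin classifier (Soudry et al., 2018), and large step sizes speed up the decrease of the training loss (Wu et al., 2024). These guarantees depend on the margin, which vanishes for a Gaussian sample as $n/d$ grows. Much faster convergence is known for perceptron-type iterations from one-bit compressed sensing, up to logarithmic factors in the error (Matsumoto and Mazumdar, 2024). Lower bounds for general first-order methods are known in the limit where $n/d$ and the number of steps stay fixed (Celentano et al., 2020; Montanari and Wu, 2024). To our knowledge, two questions have remained open at finite sample sizes. How many steps does gradient descent need to generalize optimally, and can another first-order method use fewer?

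We answer both questions. Our contributions are as follows.

1. We give matching upper and lower bounds on the test error of gradient descent on noiseless data, for every constant step size and every iteration (Theorem 3.2). The bounds contain no logarithmic factors. The algorithm uses no normalization, regularization, sample splitting or early stopping.
2. Under logistic label noise, we show that gradient descent with a large step size estimates the direction at the minimax rate within $\lceil\log_2\log(n/d)\rceil$ steps (Theorem 3.3).
3. We prove that every method using $T$ rounds of matrix-vector products with the data, and at most $d/100$ products in total, has error $\Omega((d/n)^{1-2^{-T}})$ (Theorem 4.2). The method may perform any computation between rounds and may output any classifier.

**Notation.** We write $c,C$ for positive absolute constants that may change from line to line. We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Let $a\wedge b=\min\{a,b\}$, $a_+=\max\{a,0\}$ and $\sigma(a)=1/(1+e^{-a})$. The norm $\|\cdot\|$ is Euclidean, and $P_V$ is the orthogonal projection onto a subspace $V$. The sample average is denoted by $\mathbb E_n$.

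## 2 Additional related works

**Large step sizes for logistic regression.** Tyurin (2025) relates gradient descent with very large steps to the batch perceptron. Crawshaw and Liu (2026) obtain tight bounds in low dimension, and Gong and Li (2026) improve the convergence rate in general dimension. Musat and Boumal (2026) treat the multiclass case. These works concern optimization on a fixed dataset. For Gaussian designs with logistic noise, Chen and Mazumdar (2026) give finite-sample guarantees for gradient descent as an estimator of the full parameter vector. We study only its direction, which determines the classifier, and we include the noiseless limit.

**One-third laws.** In their analysis of a one-layer transformer, Zhang et al. (2025) study population gradient descent for a linear readout on Gaussian data. They multiply the inputs by the labels and split the weights along and orthogonal to the teacher. They then show that the first part grows like $t^{1/3}$ while the second stays small. We use this decomposition and growth recursion in Lemma 5.3. Related laws appear in Liu et al. (2026) for gradient flow and in Kühn et al. (2026) for online SGD. In our setting one finite sample is reused at every step, and its fluctuations determine the error.

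**Matrix-vector lower bounds.** Conditioning a Gaussian matrix on its past products is a technique of Bolthausen (2014) and Bayati and Montanari (2011). Simchowitz et al. (2018) use it to prove query lower bounds for PCA. Our proof combines it with the Gaussian observation process of stochastic localization (Eldan, 2013; El Alaoui and Montanari, 2022).

## 3 Gradient descent learns Gaussian halfspaces

In this section, we define the data model and the algorithm, and then state the learning curve.

**Definition 3.1 (Gaussian halfspace data).** Let $\theta\in\mathbb R^d$ be a unit vector and let $\beta\in[1,\infty]$. The examples $(x_i,y_i)$, $1\le i\le n$, are generated independently as follows.

1. The input is $x_i\sim N(0,I_d)$.
2. The label is $y_i=\operatorname{sign}(\langle\theta,x_i\rangle+\tau_i/\beta)$, where $\tau_i$ is an independent variable with distribution function $\sigma$.

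Finite $\beta$ gives the logistic model, and $\beta=\infty$ gives noiseless labels. The error of a classifier $f$ is
$$\operatorname{err}(f)=\mathbb P_{x\sim N(0,I_d)}\big(f(x)\ne\operatorname{sign}\langle\theta,x\rangle\big).$$
For the halfspace with normal vector $w$, this is $\operatorname{err}(w)=\angle(w,\theta)/\pi$.

**Loss function and training algorithm.** We run gradient descent with a constant step size $\eta>0$:
$$L(w)=\frac1n\sum_{i=1}^n\log\big(1+e^{-y_i\langle w,x_i\rangle}\big),\qquad w_0=0,\qquad w_{t+1}=w_t-\eta\nabla L(w_t).$$
Throughout the paper, we assume that
$$C_0\log n\le d\le n/C_0\tag{3.1}$$
for a sufficiently large absolute constant $C_0$, which is chosen after all other constants. We set
$$\kappa=\frac dn,\qquad q_t=\kappa^{1-2^{-t}},\qquad A_t=1+\eta+(\eta t)^{1/3},\qquad t_0=\lceil\log_2\log(1/\kappa)\rceil .$$
Note that $q_0=1$, $q_{t+1}=\sqrt{\kappa q_t}$, and $\kappa\le q_t\le e\kappa$ for $t\ge t_0$.

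**The learning curve.** Our first result covers all step sizes and all iterations.

**Theorem 3.2.** *Let $\beta=\infty$ and fix $\theta$.*

1. *With probability at least $1-e^{-cd}$, simultaneously for all $\eta>0$ and $t\ge1$,*
$$\operatorname{err}(w_t)\le C\big(q_t+\sqrt{\kappa/A_t}\big).$$
2. *For each $\eta>0$ and $t\ge1$, with probability at least $1-e^{-cd}$,*
$$\operatorname{err}(w_t)\ge c\big(q_t+\sqrt{\kappa/A_t}\big).$$

Theorem 3.2 identifies two regimes for reaching a fixed large multiple of the optimal error $d/n$. If $\eta\ge n/d$, then $t_0+O(1)$ steps are necessary and sufficient, and the error stays at this level forever. If $\eta$ is below a small enough multiple of $n/d$, then $\Theta((n/d)^3/\eta)$ steps are necessary and sufficient. No step size is too large for the classification error.

**Noisy labels.** The fast initial convergence persists in the logistic model.

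**Theorem 3.3.** *There is an absolute constant $B_0\ge2$ such that the following holds for every $\beta\ge B_0$. With probability at least $1-e^{-cd}$, for all $\eta\ge B_0$ and $1\le t\le t_0\wedge\eta\wedge\beta$,*
$$\operatorname{err}(w_t)\le C\Big(q_t+\sqrt{\kappa/(\eta\wedge\beta)}\Big).$$

Take any $\eta\ge\beta\wedge(n/d)$ and $t=t_0\wedge\lfloor\beta\rfloor$. The error is then $O(d/n+\sqrt{d/(n\beta)})$, which matches the minimax lower bounds of Hsu and Mazumdar (2024). When $B_0\le\beta\le\sqrt{n/d}$, two steps already suffice.

The exponent $1-2^{-t}$ appeared earlier in the upper bounds of Matsumoto and Mazumdar (2024) for a different algorithm. Appendix A gives a detailed comparison.

## 4 Optimality among first-order methods

One might hope to improve the term $q_t$ by using momentum, a different loss or a neural network. In this section, we rule this out for a broad class of methods. Let $X\in\mathbb R^{n\times d}$ have rows $x_i^\top$.

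**Definition 4.1.** A *$T$-round method with budget $K$* receives the label vector $y$ and an independent random seed. Each of its $T$ rounds has two parts.

1. The method chooses a batch of *right queries* $v\in\mathbb R^d$ and receives the products $Xv$.
2. It then chooses a batch of *left queries* $u\in\mathbb R^n$ and receives the products $X^\top u$.

It makes at most $K$ queries in total and finally outputs a classifier. Every choice may be any measurable function of the information received so far.

The gradient of any loss $\sum_i\ell(\langle w,x_i\rangle,y_i)$ costs one right query and one left query. The definition therefore includes gradient descent with any schedule, accelerated methods, Adam and approximate message passing. It also includes $T$ full-batch training steps of any network that reads its input through a linear layer of width $m$, with budget $2mT$.

**Theorem 4.2.** *Let $\beta\in[1,\infty]$, and draw $\theta$ uniformly from the unit sphere.*

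1. *For every $T$-round method with budget $K\le d/100$, the output satisfies $\operatorname{err}(f)\ge c\,q_T$ with probability at least $1-e^{-cd}$.*
2. *For every estimator with full access to $(X,y)$, the output satisfies $\operatorname{err}(f)\ge c\kappa$ with probability at least $1-e^{-cd}$.*

The second conclusion is a form of the classical bound of Long (1995), which we include for its probability estimate. The first conclusion and Theorem 3.2 show that, on noiseless data, gradient descent with $\eta\ge n/d$ is within a constant factor of the best such method for every $T$. The budget is also of the right order, since $d$ right queries reveal all of $X$ in one round. We prove Theorem 4.2 in Appendix C.

## 5 Proof sketch

In this section, we state four lemmas and derive Theorems 3.2 and 3.3 from them. Their complete proofs are in Appendix B.

Write
$$y_ix_i=a_i\theta+z_i,\qquad w=\alpha\theta+v,\qquad z_i,v\in\theta^\perp .$$
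By sign symmetry, $z_i$ is standard Gaussian in $\theta^\perp$ and independent of $a_i$. The density of $a_i$ is $\sqrt{2/\pi}\,e^{-a^2/2}\sigma(\beta a)$. It is at most $1$ everywhere and at most $e^{\beta a}$ for $a<0$. When $\beta=\infty$, we have $a_i\ge0$.

Let $c_0=(2\pi)^{-1/2}$ and $h(R)=\mathbb E\sigma'(RN)$ with $N\sim N(0,1)$. The function $h$ is decreasing. For a variable $\tau$ with density $\sigma'$, a change of variables and $\mathbb E\tau^2=\pi^2/3$ give
$$Rh(R)=c_0\,\mathbb E e^{-\tau^2/(2R^2)},\qquad c_0(1-2R^{-2})\le Rh(R)\le c_0,\qquad h(R)\ge\frac c{1+R}.\tag{5.1}$$
By Stein's identity,
$$-\mathbb E\nabla L(w)=c_\beta\theta-h(\|w\|)w,$$
where $c_\beta=\beta h(\beta)$ and $c_\infty=c_0$.

Let $\Delta(w)=\mathbb E\nabla L(w)-\nabla L(w)$, with components $\Delta_\parallel$ along $\theta$ and $\Delta_\perp$ in $\theta^\perp$. Setting $\lambda_t=\eta h(\|w_t\|)$, we can write gradient descent as
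$$v_{t+1}=(1-\lambda_t)v_t+\eta\Delta_\perp(w_t),\tag{5.2}$$
$$\alpha_{t+1}=\alpha_t+\eta\big(c_\beta-\alpha_th(\|w_t\|)+\Delta_\parallel(w_t)\big).\tag{5.3}$$
Finally, define
$$\varepsilon=\|v\|/\alpha,\qquad \rho(\alpha)=\kappa+\frac1\beta+\frac1{1+\alpha},$$
with $\varepsilon=0$ at $w=0$. We write $\varepsilon_t,\rho_t$ for their values at $w_t$. If $\alpha_t>0$ and $\varepsilon_t\le1$, then $\operatorname{err}(w_t)\asymp\varepsilon_t$.

**The gradient noise shrinks with the error.** Roughly a fraction $\rho+\varepsilon$ of the examples contribute to the gradient. The first lemma turns this into a uniform bound with no logarithmic loss.

**Lemma 5.1.** *With probability at least $1-e^{-cd}$, the following holds for every $w=\alpha\theta+v$ with $\|v\|\le\alpha$. With $r=\rho(\alpha)+\varepsilon$,*
$$\|\Delta_\perp(w)\|\lesssim\sqrt{\kappa r},\qquad|\Delta_\parallel(w)|\lesssim r\sqrt{\kappa r},$$
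$$\|\Delta_\perp(w)-\Delta_\perp(\alpha\theta)\|\lesssim\sqrt{\kappa r}\,\Big(\frac{\varepsilon+\kappa}r\Big)^{1/4}.$$

Let $\mathcal E$ be the event of Lemma 5.1. When $\beta=\infty$, we intersect it with the event of Lemma D.2.

**The first step calibrates the step size.** For large $\eta$ and $\beta$, the first iterate has norm close to $c_0\eta$. At this norm, the population curvature orthogonal to $\theta$ is $h(c_0\eta)\approx1/\eta$. Hence $\lambda_t\approx1$, and the next steps act as Newton steps on $v_t$, leaving only the gradient noise.

**Lemma 5.2.** *Let $B=\eta\wedge\beta\ge B_0$. On $\mathcal E$, for $1\le t\le t_0\wedge B$,*
$$\varepsilon_t\lesssim q_t+\sqrt{\kappa/B},\qquad\alpha_t\asymp\eta,\qquad|1-\lambda_t|\lesssim t(\sqrt\kappa+B^{-2}).$$

**Later progress comes from the growth of the norm.** Let $t_1=1$ if $\eta<B_0$, and $t_1=t_0\wedge\lfloor\eta\rfloor$ otherwise.

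**Lemma 5.3.** *Let $\beta=\infty$. On $\mathcal E$, the sequence $\alpha_t$ is nondecreasing, and:*

1. *$\alpha_t\asymp\eta$ and $\varepsilon_t\lesssim\sqrt\kappa$ for $1\le t\le t_1$;*
2. *$\varepsilon_t\lesssim\sqrt{\kappa\rho_t}$ for $t\ge t_1$;*
3. *$\rho_t\asymp\kappa+1/A_t$ for $t\ge1$.*

**The noise does not average out.** Since the sample is reused, the noise terms from different steps cannot cancel.

**Lemma 5.4.** *Let $\beta=\infty$. There is an absolute constant $\delta>0$ such that, on $\mathcal E$, every $t\ge1$ with $q_t\le\delta\sqrt{\kappa\rho_t}$ satisfies $\varepsilon_t\gtrsim\sqrt{\kappa\rho_t}$.*

*Proof of Theorems 3.2 and 3.3.* Theorem 3.3 follows directly from Lemma 5.2. Now let $\beta=\infty$. For $t\ge t_1$, Lemma 5.3 gives $\varepsilon_t\lesssim\kappa+\sqrt{\kappa/A_t}$. For $1\le t<t_1$, we have $A_t\asymp\eta$ and Lemma 5.2 applies. This proves the upper bound.

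By rotation invariance, the law of $\operatorname{err}(w_t)$ does not depend on $\theta$. If $t\le t_0$, then $w_t$ is computed in $t$ rounds with budget $2t\le d/100$. If $t>t_0$, then $q_t\le e\kappa$. In either case, Theorem 4.2 gives $\operatorname{err}(w_t)\gtrsim q_t$ with probability at least $1-e^{-cd}$.

It remains to show that $\operatorname{err}(w_t)\gtrsim\sqrt{\kappa\rho_t}$, since $\rho_t\gtrsim1/A_t$ on $\mathcal E$. If $q_t>\delta\sqrt{\kappa\rho_t}$, this follows from the bound just proved. Otherwise it follows from Lemma 5.4. ∎

## 6 Conclusions and limitations

We have determined the test error of constant-step gradient descent on noiseless Gaussian halfspaces up to absolute constants. With a large step size, it matches a lower bound for first-order methods at every iteration, and it reaches the optimal error in $\log_2\log(n/d)+O(1)$ steps.

Our analysis uses isotropic Gaussian inputs and a halfspace through the origin, and the calibration by the first step relies on both. With label noise, we control only the initial iterations. The lower bound does not cover methods that exceed the query budget, such as very wide networks. Finding the optimal number of rounds under an unknown covariance is a natural next question.

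## Appendix A. Detailed comparison with the closest works

Matsumoto and Mazumdar (2024) analyze normalized binary iterative hard thresholding. For dense vectors, this is a batch perceptron with a specific step size, followed by projection onto the sphere. They prove an error bound $2^{2^{-t}}\epsilon^{1-2^{-t}}$, where $\epsilon$ is $d/n$ up to logarithmic factors. The recursion $\varepsilon_{t+1}\approx\sqrt{\kappa\varepsilon_t}$ in Lemma 5.2 is theirs. Their result also covers sparse signals and is uniform over the signal, which ours is not. Matsumoto and Mazumdar (2025) extend it to binary generalized linear models, and Mazumdar and Mukherjee (2026) study the iteration without normalization. In comparison, Theorem 3.2 treats the logistic loss at every step size, removes the logarithms, and bounds every iterate from below.

Celentano et al. (2020) and Montanari and Wu (2024) show that Bayes approximate message passing is optimal among general first-order methods with Lipschitz updates. Their results hold as $n,d\to\infty$ with $n/d$ and the number of iterations fixed. Reducing a first-order method to Gaussian observations by orthogonalizing its queries is an idea from this line of work. Theorem 4.2 holds at finite $n$ and $d$, and it allows $n$ to be exponential in $d$. It also allows arbitrary measurable updates and a number of queries linear in $d$. The additional step is the bound (C.4) on the information carried by the labels.

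## Appendix B. Proofs in Section 5

### B.1 Proof of Lemma 5.1

We identify $a\theta+z$ with $(a,z)$. Then
$$\Delta(w)=(\mathbb E_n-\mathbb E)\big[\sigma(-\alpha a-\langle v,z\rangle)\,(a,z)\big].$$

**Small norms.** Suppose that $\alpha\le1$, so that $r\asymp1$. Consider
$$F_p=\langle f,(a,z)\rangle\,\sigma(-\alpha a-\langle v,z\rangle),\qquad p=(f,\alpha,v),\quad\|f\|\le1 .$$
Linear forms in $(a,z)$ are sub-Gaussian, and $\sigma$ is bounded and Lipschitz. Hence $\mathbb E|F_p|^j\le j!C^j$ and $\mathbb E|F_p-F_{p'}|^j\le j!C^j\|p-p'\|^j$. Lemma D.1 with $R=1$ and $D=d$ gives all three claims, because $\|v\|\le\varepsilon$.

**Ramp functions.** For larger norms, we first study
$$S(u,s)=(\mathbb E_n-\mathbb E)\big[\mathbf 1\{a+\langle u,z\rangle<s\}\,(a,z)\big].$$
Fix $R\ge\kappa+1/\beta$, and set $D=d\max\{1,R\}$ and $k=D/n\le R$. Let $\omega=(a/R,z)$ and $\psi(x)=1\wedge(1-x)_+$. For $\|f\|\le1$, $\|u\|\le R$ and $|s|\le2R$, put
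$$p=(f,u/R,s/R),\qquad\psi_p=\psi\Big(\frac{a+\langle u,z\rangle-s}k\Big),\qquad F_p=\langle f,\omega\rangle_+\psi_p .$$

We check the hypotheses of Lemma D.1. Fix $p,p'$ at distance $\zeta$ and any $\tilde f=(\tilde f_\parallel,\tilde f_\perp)$ of norm at most one. Define
$$J=3+\frac{|\langle u,z\rangle|+|\langle u',z\rangle|}R+|\langle\tilde f_\perp,z\rangle|,\qquad Q=\langle u-u',z\rangle-(s-s').$$
Their sub-Gaussian norms are $O(1)$ and $O(R\zeta)$, respectively.

If $\psi_p\ne0$, then $a\le RJ$. The density of $a$ is at most $1\wedge e^{a/R}$. Integrating first over $a$ and then over $z$ gives
$$\mathbb E\big[|\langle\tilde f,\omega\rangle|^j\psi_p\big]\le j!C^jR.\tag{B.1}$$
If $\psi_p\ne\psi_{p'}$, then $|a|\le RJ$. Moreover, $|\psi_p-\psi_{p'}|\le1\wedge(|Q|/k)$ and $\int|\psi_p-\psi_{p'}|\,da=|Q|$. For $j\ge2$, it follows that
$$\mathbb E\big|\langle\tilde f,\omega\rangle(\psi_p-\psi_{p'})\big|^j\le\mathbb E\Big[(2J)^j|Q|\Big(1\wedge\frac{|Q|}k\Big)^{j-2}\Big]\le j!C^jR\zeta\Big(1\wedge\frac{R\zeta}k\Big)^{j-2}.\tag{B.2}$$
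We also have
$$|F_p-F_{p'}|\le|\langle f-f',\omega\rangle|\psi_p+|\langle f',\omega\rangle|\,|\psi_p-\psi_{p'}|.$$
Since $R\ge k$ and $\zeta\le8$, the bounds (B.1) and (B.2) verify the hypotheses of Lemma D.1.

**Indicators.** For $|s|\le R$, the function $\langle f,\omega\rangle_+\mathbf 1\{a+\langle u,z\rangle<s\}$ lies between the functions $F_p$ with thresholds $s-k$ and $s$. Their means differ by $O(k)$, and their parameters differ by $k/R$. By Lemma D.1, replacing the upper ramp by the indicator changes the deviation by $O(\sqrt{kR}\,(k/R)^{1/4})$.

Write $\langle f,\omega\rangle=\langle f,\omega\rangle_+-\langle-f,\omega\rangle_+$, take the supremum over $f$, and use $k\le\kappa(1+R)$. For all $\|u\|,|s|\le R$, we obtain
$$\begin{aligned}\|S_\perp(u,s)\|+|S_\parallel(u,s)|/R&\lesssim(1+R)\sqrt{\kappa R},\\ \|S_\perp(u,s)-S_\perp(0,s)\|&\lesssim(1+R)\,\kappa^{1/2}R^{1/4}(\|u\|+\kappa)^{1/4}.\end{aligned}\tag{B.3}$$
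A union bound over $R=2^l(\kappa+1/\beta)$, $l\ge0$, costs at most $(\log_2n+3)e^{-d}\le e^{-cd}$. By rounding up, (B.3) then holds for every real $R\ge\kappa+1/\beta$.

**Large norms.** Suppose that $\alpha\ge1$. Since $\sigma(-m)=\mathbb P(m<\tau)$, we have $\Delta(w)=\mathbb E_\tau S(v/\alpha,\tau/\alpha)$. Apply (B.3) with $R=2r(1+|\tau|)$ and average over $\tau$. All three claims follow, because $r\le4$ and $\tau$ has finite moments. ∎

### B.2 Proof of Lemma 5.2

Let $\nu=\sqrt\kappa+B^{-2}$. For a large absolute constant $M$, we prove by induction that
$$\varepsilon_t\le M\big(q_t+\sqrt{\kappa/B}\big),\qquad\Big|\frac{\alpha_t}{c_0\eta}-1\Big|\le Mt\nu.\tag{B.4}$$
We choose $B_0$ and $C_0$ after $M$. Since $t\nu\le t_0\sqrt\kappa+1/B$, we may assume that $Mt\nu\le1/4$ throughout the stated range.

Lemma 5.1 at $w=0$ gives
$$\alpha_1=\eta\big(c_\beta+O(\sqrt\kappa)\big),\qquad\|v_1\|\lesssim\eta\sqrt\kappa.\tag{B.5}$$
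By (5.1), $c_\beta=c_0(1+O(\nu))$. This proves the base case.

Suppose that (B.4) holds at $t$. Then $\alpha_t\asymp\eta$ and $\varepsilon_t\le2M\sqrt\kappa\le\kappa^{1/4}$. By (5.1),
$$\alpha_th(\|w_t\|)=c_0\big(1+O(\varepsilon_t^2+\alpha_t^{-2})\big)=c_0(1+O(\nu)),$$
with constants independent of $M$. It follows that $|1-\lambda_t|\le3Mt\nu$. Equation (5.3) and Lemma 5.1 also give $|\alpha_{t+1}-\alpha_t|\le C\eta\nu$, which proves the second part of (B.4) at $t+1$.

For the first part, (5.2) and Lemma 5.1 give
$$\varepsilon_{t+1}\le6Mt\nu\,\varepsilon_t+C\sqrt{\kappa(\varepsilon_t+\kappa+1/B)}.$$
For large $B_0$ and $C_0$, the first term satisfies
$$6Mt\nu\,\varepsilon_t\le6Mt_0\sqrt\kappa\,\varepsilon_t+12M^2\sqrt\kappa/B\le\sqrt{\kappa\varepsilon_t}+\sqrt{\kappa/B}.$$
We have $\sqrt{\kappa q_t}=q_{t+1}\ge\kappa$ and $(\kappa\sqrt{\kappa/B})^{1/2}\le\kappa+\sqrt{\kappa/B}$. Therefore
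$$\varepsilon_{t+1}\le C\sqrt M\big(q_{t+1}+\sqrt{\kappa/B}\big).$$
Taking $M\ge C^2$ completes the induction. ∎

### B.3 Proof of Lemma 5.3

Since every $a_i$ is nonnegative, $\alpha_t$ is nondecreasing. The estimates (B.5) hold for every $\eta>0$. Together with Lemma 5.2, they prove conclusion 1. With (5.1), they also give, for all $t\ge1$,
$$\lambda_t\le c_0\eta/\alpha_t\le1+C\sqrt\kappa\le4/3,\qquad|1-\lambda_t|\le1-\lambda_t/2.\tag{B.6}$$

Suppose that $\varepsilon_t\le1$, and let $r_t=\rho_t+\varepsilon_t$. By (5.1),
$$\frac c{(1+\alpha_t)^2}\le c_0-\alpha_th(\alpha_t)\le c_0-\alpha_th(\|w_t\|)\le Cr_t^2 .$$
Equation (5.3) and Lemma 5.1 therefore give
$$\frac c{(1+\alpha_t)^2}-C\sqrt\kappa\,r_t^{3/2}\le\frac{\alpha_{t+1}-\alpha_t}\eta\le Cr_t^2.\tag{B.7}$$

**An envelope for $v_t$.** Let $\Psi(\alpha)=\alpha\sqrt{\kappa\rho(\alpha)}$. Differentiation shows that $\Psi'(\alpha)\ge\sqrt{\kappa\rho(\alpha)}/2$. We claim that, whenever $t\ge1$ and $\varepsilon_t\le1$,
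$$(1-\lambda_t/2)\Psi(\alpha_t)+c_1\eta\sqrt{\kappa\rho_t}\le\Psi(\alpha_{t+1})\tag{B.8}$$
for an absolute constant $c_1>0$.

If $\alpha_t\ge1$, then $\lambda_t\ge c\eta/\alpha_t$ by (5.1), and the claim follows because $\Psi$ is increasing. If $\alpha_t<1$, then $\eta\lesssim\alpha_1<1$. In this case (B.7) gives $\alpha_t+c\eta\le\alpha_{t+1}\le C$, and the claim follows from the bound on $\Psi'$.

**Conclusion 2.** We first check that $\|v_{t_1}\|\lesssim\Psi(\alpha_{t_1})$. If $\eta<B_0$, this is (B.5). Otherwise it follows from Lemma 5.2, once we know that $q_{t_1}\lesssim\kappa+\sqrt{\kappa/\eta}$. This inequality is clear if $t_1=t_0$. If $t_1<t_0$, then $t_1\ge2$ and $\eta\le t_0$, so $q_{t_1}\le\kappa^{3/4}\le\sqrt{\kappa/\eta}$.

Now suppose that $\|v_t\|\le M'\Psi(\alpha_t)$ for a large absolute constant $M'$. Then $\varepsilon_t\le M'\sqrt{\kappa\rho_t}\le1\wedge M'\rho_t$. By (5.2), (B.6) and Lemma 5.1,
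$$\|v_{t+1}\|\le(1-\lambda_t/2)M'\Psi(\alpha_t)+C\sqrt{1+M'}\,\eta\sqrt{\kappa\rho_t}.$$
If $c_1M'\ge C\sqrt{1+M'}$, then (B.8) bounds the right side by $M'\Psi(\alpha_{t+1})$. Induction proves conclusion 2.

**Conclusion 3.** Let $b_t=1+\alpha_t$. For $t\le t_1$, we have $b_t\asymp1+\eta\asymp A_t$. For $t\ge t_1$, conclusion 2 gives $r_t\lesssim\rho_t$. Hence there is a small absolute constant $c_2$ such that, while $b_t\le c_2/\kappa$, the bounds (B.7) give
$$b_{t+1}-b_t\asymp\eta/b_t^2.$$
Since $\eta\lesssim b_t$, this implies $b_{t+1}^3-b_t^3\asymp\eta$. Summing shows that $b_t\asymp A_t$ up to and including the first time $t\ge t_1$ with $b_t>c_2/\kappa$. From then on, both sequences are at least $c/\kappa$. In all cases, $\rho_t=\kappa+1/b_t\asymp\kappa+1/A_t$. ∎

### B.4 Proof of Lemma 5.4

The constants in this proof do not depend on $\delta\in(0,1/2]$, and $C_0$ is chosen after $\delta$. The hypothesis is equivalent to $q_{t-1}\le\delta^2\rho_t$. It implies that $t\ge2$ and that $\kappa\le\delta^2\rho_s$ for all $s\le t$.

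**A starting time.** We choose $s_0<t$ such that
$$\alpha_{s_0}\lesssim\eta,\qquad\|(1-\lambda_{s_0})v_{s_0}\|\le\delta\Psi(\alpha_{s_0}),\qquad\varepsilon_s\lesssim\delta\rho_s\quad(s_0\le s<t).\tag{B.9}$$
For $s\ge t_1$, the last inequality always follows from Lemma 5.3.

If $\eta\le\kappa^{-1/4}$, take $s_0=0$. For $s\le t_1$, we have $\varepsilon_s\lesssim\sqrt\kappa$ and $\rho_s\gtrsim\kappa^{1/4}$. This proves (B.9).

If $\eta>\kappa^{-1/4}$, then $t_1=t_0$, and we take $s_0=(t-1)\wedge t_0$. Since $q_{s_0}\le e\delta^2\rho_{s_0}$, Lemma 5.2 gives $\alpha_{s_0}\asymp\eta$ and $\varepsilon_{s_0}\lesssim\delta\rho_{s_0}$. It also gives
$$\|(1-\lambda_{s_0})v_{s_0}\|\lesssim t_0\sqrt\kappa\,\rho_{s_0}\alpha_{s_0}\lesssim t_0\kappa^{1/8}\Psi(\alpha_{s_0}).$$
This proves (B.9) for large $C_0$.

**Comparison with a linear recursion.** Let $\mu_s=(1-\lambda_s)_+$ and define
$$\bar v_{s_0}=0,\qquad\bar v_{s+1}=\mu_s\bar v_s+\eta\Delta_\perp(\alpha_s\theta).$$
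For $s_0\le s<t$, the third bound of Lemma 5.1 and (B.9) give
$$\|\Delta_\perp(w_s)-\Delta_\perp(\alpha_s\theta)\|\lesssim\delta^{1/4}\sqrt{\kappa\rho_s}.$$
In particular, $\|v_{s_0+1}-\bar v_{s_0+1}\|\lesssim\delta^{1/4}\Psi(\alpha_{s_0+1})$. This difference is zero when $s_0=0$.

If $s>s_0$ and $\lambda_s>1$, then (B.6) gives $\alpha_s\le c_0\eta$, and hence $(\lambda_s-1)\|v_s\|\lesssim\delta\eta\sqrt{\kappa\rho_s}$. Thus, for all $s_0<s<t$,
$$\|v_{s+1}-\bar v_{s+1}\|\le(1-\lambda_s/2)\|v_s-\bar v_s\|+C\delta^{1/4}\eta\sqrt{\kappa\rho_s}.$$
By (B.8) and induction,
$$\|v_t-\bar v_t\|\le C\delta^{1/4}\Psi(\alpha_t).\tag{B.10}$$

**The linear recursion stays large.** Since $\Delta_\perp(\alpha\theta)=\mathbb E_n[\sigma(-\alpha a)z]$, we can write
$$\bar v_t=\frac1n\sum_i\phi(a_i)z_i,\qquad\phi(a)=\sum_{s=s_0}^{t-1}\omega_s\sigma(-\alpha_sa),\qquad\omega_s\ge0.$$
The total weight $\Omega_t=\sum_s\omega_s$ is given by $\Omega_{s_0+1}=\eta$ and $\Omega_{s+1}=\mu_s\Omega_s+\eta$.

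We have $\alpha_{s_0+1}\lesssim\eta$, $\lambda_s\alpha_s\le c_0\eta$ and $\alpha_{s+1}\le\alpha_s+C\eta$. For a small absolute constant $c_3$, the inequality $\Omega_s\ge c_3\alpha_s$ therefore holds at $s=s_0+1$. It is preserved because
$$\Omega_{s+1}\ge c_3(\alpha_s-c_0\eta)+\eta\ge c_3\alpha_{s+1}.$$

The function $\phi$ is nonincreasing, and $\phi(a)\ge\sigma(-1)\Omega_t$ for $a\le1/(1+\alpha_t)$. Also, $1/(1+\alpha_t)\ge\rho_t/2\ge\kappa$. Lemma D.2 gives
$$\|\bar v_t\|\gtrsim\frac{\sqrt d}n\,\Omega_t\sqrt{n\rho_t}\gtrsim\Psi(\alpha_t).$$
Combining this with (B.10) and taking $\delta$ small proves the lemma. ∎

## Appendix C. Proof of Theorem 4.2

We condition on the random seed, so the method is deterministic. We also let it submit every answer $X^\top u$ as an extra right query in the next round. It then makes at most $K$ queries of each type.

Let $V_t$ be the span of the right queries through round $t$. Let $W_t$ be the span of $V_t$ and the answers to the left queries of round $t$, with $W_0=\{0\}$. Then $W_{t-1}\subseteq V_t\subseteq W_t$ and $\dim W_t\le K$. We track the distance from $\theta$ to these subspaces.

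**Lemma C.1.** *Condition on $P_{W_t}\theta$ and on the method's history after round $t$, including $y$. Then $P_{W_t^\perp}\theta$ is uniform on the sphere of radius $\operatorname{dist}(\theta,W_t)$ in $W_t^\perp$.*

*Proof.* Let $\mathbb P_0$ be the law under which $\theta,X,y$ are independent and $y$ is uniform. The true law has density $2^n\prod_i\sigma(\beta y_i(X\theta)_i)$ with respect to $\mathbb P_0$. The posterior density of $\theta$ is proportional to the $\mathbb P_0$-expectation of this quantity, given $\theta$ and the history.

Let $V=V_t$, and let $U$ be the span of the left queries so far. By Lemma D.3, under this conditioning $X\theta$ is Gaussian with mean and covariance
$$P_UX\theta+P_{U^\perp}XP_V\theta\qquad\text{and}\qquad(1-\|P_V\theta\|^2)P_{U^\perp}.$$
The rows of $P_UX$ lie in $W_t$, and $V\subseteq W_t$. Hence the posterior density depends on $\theta$ only through $P_{W_t}\theta$. The claim follows because the prior is uniform. ∎

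The next lemma limits the progress made by one batch of left queries.

**Lemma C.2.** *Fix $t\ge1$ and $s\in(0,1)$. Outside an event of probability at most $e^{-cd}$,*
$$\operatorname{dist}(\theta,V_t)\ge s\quad\Longrightarrow\quad\operatorname{dist}(\theta,W_t)\ge\min\big\{s/6,\ \sqrt{\kappa s}/14\big\}.$$

*Proof.* Condition on $\theta$ and $\tau_1,\dots,\tau_n$. Write $X=\xi\theta^\top+Z$, where $\xi=X\theta\sim N(0,I_n)$. The matrix $Z$ is independent of $\xi$ and has standard Gaussian rows in $\theta^\perp$. The labels are functions of $\xi$. Put $\bar\Lambda=s^{-2}-1$.

**Step 1: Orthogonalizing the queries.** Process the queries through round $t$ one at a time, discarding any that lies in the span of earlier queries of its type. By Gram–Schmidt, we may take the left queries to be orthonormal. Since $\theta$ is fixed, we may likewise take the right queries to be
$$v_j=b_j\theta+o_j,\qquad o_1,o_2,\dots\text{ orthonormal in }\theta^\perp,$$
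as long as their span does not contain $\theta$. With $\Lambda_j=\sum_{i\le j}b_i^2$, a least squares calculation gives
$$\operatorname{dist}(\theta,\operatorname{span}\{v_1,\dots,v_j\})^{-2}=1+\Lambda_j.\tag{C.1}$$
We abort before any right query that would bring this distance below $s$. Then $\Lambda_j\le\bar\Lambda$ always holds, and no abort occurs when $\operatorname{dist}(\theta,V_t)\ge s$.

Apply Lemma D.3 to $Z$, conditionally on $\xi$. It shows that the following rules generate a run with the correct law:
$$\begin{aligned}Xv_j&=P_UXv_j+P_{U^\perp}(b_j\xi+\gamma_j),\\ X^\top u&=\langle u,\xi\rangle\theta+\sum_j\big(\langle u,Xv_j\rangle-b_j\langle u,\xi\rangle\big)o_j+\Pi\zeta_u.\end{aligned}\tag{C.2}$$
In the first line, $U$ is the span of the earlier left queries, so $P_UXv_j$ is known from earlier answers. In the second line, the sum runs over the earlier right queries, and $\Pi$ projects onto the orthogonal complement of $\theta$ and those $o_j$. Each $\gamma_j$ and $\zeta_u$ is a standard Gaussian vector independent of $\xi$ and of the past.

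**Step 2: A single observation process.** Let $(\mathcal B_\ell)_{\ell\ge0}$ be an independent standard Brownian motion in $\mathbb R^n$. When $b_j\ne0$, we realize the noise as
$$\gamma_j=(\mathcal B_{\Lambda_j}-\mathcal B_{\Lambda_{j-1}})/b_j.$$
The other $\gamma_j$ and all $\zeta_u$ are taken from an independent supply of auxiliary Gaussian vectors. Include $\xi$ and this supply in the initial $\sigma$-field. Then $b_j$ is determined at the stopping time $\Lambda_{j-1}$, so the strong Markov property shows that $\gamma_j$ has the required law.

Set $Y_\ell=\ell\xi+\mathcal B_\ell$. For $b_j\ne0$,
$$b_j\xi+\gamma_j=(Y_{\Lambda_j}-Y_{\Lambda_{j-1}})/b_j.$$
Thus the rules (C.2) use only the labels, the path $(Y_\ell)_{\ell\le\bar\Lambda}$, the auxiliary vectors and the numbers $\langle u,\xi\rangle$.

**Step 3: The progress in round $t$.** Suppose that the run does not abort, and let $\Lambda$ be the last value of $\Lambda_j$. A left query $u$ of round $t$ is orthogonal to all earlier left queries. Therefore $\langle u,Xv_j\rangle-b_j\langle u,\xi\rangle=\langle u,\gamma_j\rangle$, and
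$$X^\top u-\sum_j\langle u,\gamma_j\rangle v_j=\langle u,\xi-\mathcal B_\Lambda\rangle\theta+\Pi\zeta_u.$$

Let $U_t$ have these queries as columns, and let $\Gamma$ have the columns $\Pi\zeta_u$. Put $\chi=U_t^\top(\xi-\mathcal B_\Lambda)$. Given the past, $\Gamma$ has at most $d/100$ independent standard Gaussian columns in a space of dimension at least $0.99d-1$. Its smallest singular value is at least $\sqrt d/2$, except with probability $e^{-cd}$. Orthonormalizing its columns and applying (C.1) gives
$$\operatorname{dist}(\theta,W_t)^{-2}=1+\Lambda+\chi^\top(\Gamma^\top\Gamma)^{-1}\chi\le s^{-2}+4\|\chi\|^2/d.\tag{C.3}$$

Define $g=s(\xi-\mathcal B_{\bar\Lambda})$, so that
$$\chi=s^{-1}U_t^\top g+U_t^\top(\mathcal B_{\bar\Lambda}-\mathcal B_\Lambda).$$
The matrix $U_t$ is determined at time $\Lambda$. By the strong Markov property, the last term has squared norm at most $s^{-2}d$, except with probability $e^{-cd}$.

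**Step 4: The information in the labels.** Let $\mathcal F$ be generated by $(Y_\ell)_{\ell\le\bar\Lambda}$ and the auxiliary vectors. The vector $g$ is standard Gaussian. It is independent of $\mathcal F$, since $\operatorname{Cov}(\xi-\mathcal B_{\bar\Lambda},Y_\ell)=0$ for $\ell\le\bar\Lambda$. Moreover,
$$\xi=s^2Y_{\bar\Lambda}+sg.$$

For each fixed $y'\in\{\pm1\}^n$, run the rules (C.2) with $y'$ given to the method in place of $y$. Let $\mathcal A_{y'}$ be the event that the left queries of this run satisfy
$$\sum_u\langle u,g\rangle^2>12ns+d.$$
Given $\mathcal F$, this run sees $g$ only through at most $K$ adaptively chosen orthonormal linear forms. The sum is therefore stochastically dominated by a chi-squared variable with $K$ degrees of freedom, and
$$\mathbb P(\mathcal A_{y'}\mid\mathcal F)\le p:=2^{K/2}e^{-(12ns+d)/4}.$$
The actual run is the one with $y'=y$. Hence
$$\mathbb P(\mathcal A_y\mid\mathcal F)\le\sum_{y'}\min\{p,\mathbb P(y=y'\mid\mathcal F)\}\le\sqrt p\sum_{y'}\sqrt{\mathbb P(y=y'\mid\mathcal F)}.$$

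We have $y_i=\operatorname{sign}(m_i+g_i)$, where $m_i=sY_{\bar\Lambda,i}+\tau_i/(\beta s)$. Given $\mathcal F$, the labels are independent, and the less likely value of $y_i$ has probability at most $e^{-m_i^2/2}$. The $m_i$ are independent Gaussians with variance $\bar\Lambda$. Whatever their means,
$$\mathbb Ee^{-m_i^2/4}\le(1+\bar\Lambda/2)^{-1/2}\le\sqrt2\,s.$$
It follows that
$$\mathbb E\sum_{y'}\sqrt{\mathbb P(y=y'\mid\mathcal F)}\le\prod_{i=1}^n\big(1+\mathbb Ee^{-m_i^2/4}\big)\le e^{\sqrt2\,ns}.\tag{C.4}$$
Thus $\mathbb P(\mathcal A_y)\le2^{K/4}e^{-d/8}\le e^{-d/10}$.

Outside the exceptional events, $\|\chi\|^2\le2s^{-2}(12ns+2d)$. By (C.3),
$$\operatorname{dist}(\theta,W_t)^{-2}\le\frac{17}{s^2}+\frac{96}{\kappa s}\le\max\Big\{\frac{36}{s^2},\frac{196}{\kappa s}\Big\}.$$
This proves the lemma. ∎

*Proof of Theorem 4.2.* We use two elementary facts. First, for a fixed classifier, the teachers for which its error is at most $\epsilon$ are within angle $2\pi\epsilon$ of each other, by the triangle inequality. Second, a cap of angle $\varphi\le\pi/2$ on the unit sphere of $\mathbb R^m$ has normalized measure at most $\sin^{m-1}\varphi$.

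We begin with conclusion 2. Fix $X$ and the variables $\tau_i$. As $\theta$ varies outside a null set, $y$ takes at most $(e/\kappa)^d$ values, by the usual bound on the number of cells of $n$ affine hyperplanes in $\mathbb R^d$. The estimator has at most this many outputs. By (3.1),
$$\mathbb P\big(\operatorname{err}(f)\le\kappa/200\big)\le(e/\kappa)^d(\pi\kappa/100)^{d-1}\le e^{-d}.$$

For conclusion 1, we may now assume that $q_T\ge12\kappa$, which implies $T\le t_0$. The space $V_t$ is determined by the history after round $t-1$ and has dimension at most $d/100$. Lemma C.1 and concentration on the sphere give
$$\operatorname{dist}(\theta,V_t)\ge\operatorname{dist}(\theta,W_{t-1})/2,$$
except with probability $e^{-cd}$.

We show by induction that $\operatorname{dist}(\theta,W_t)\ge q_t/400$ for $t\le T$. This holds at $t=0$. Given the claim at $t-1$, apply Lemma C.2 with $s=q_{t-1}/800$. Since $q_{t-1}=q_t^2/\kappa\ge12q_t$, both $s/6$ and $\sqrt{\kappa s}/14$ are at least $q_t/400$. The total failure probability is at most $2t_0e^{-cd}$.

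Finally, let $s_*=\operatorname{dist}(\theta,W_T)$, and condition as in Lemma C.1. The output $f$ is then fixed, and $\theta$ is uniform on a sphere of radius $s_*$ in an affine space of dimension at least $0.99d$. The teachers with $\operatorname{err}(f)\le s_*/(4\pi)$ form a set of Euclidean diameter at most $s_*/2$. This set has conditional probability at most $2^{-(0.99d-1)}$. Hence $\operatorname{err}(f)\ge q_T/(1600\pi)$ with probability at least $1-e^{-cd}$, after decreasing $c$. ∎

## Appendix D. Technical lemmas

### D.1 Concentration results

The first lemma is a standard chaining argument, in the form that we need.

**Lemma D.1.** *Let $D\ge d$ and $R\ge k:=D/n$. Let $F_p$ be functions of one example, continuous in $p$, where $p$ ranges over a compact subset of the ball of radius $4$ in $\mathbb R^{2d}$. Suppose that, for all integers $j\ge2$ and all $p,p'$, with $\zeta=\|p-p'\|$,*
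$$\mathbb E|F_p|^j\le j!C^jR,\qquad\mathbb E|F_p-F_{p'}|^j\le j!C^jR\zeta\,\big(1\wedge(R\zeta/k)\big)^{j-2}.$$
*Then, with probability at least $1-e^{-D}$, for all $p,p'$,*
$$|(\mathbb E_n-\mathbb E)F_p|\lesssim\sqrt{kR},\qquad|(\mathbb E_n-\mathbb E)(F_p-F_{p'})|\lesssim\sqrt{kR}\,(\zeta+k/R)^{1/4}.$$

*Proof.* For $i\ge0$, take a $2^{-i}$-net $\mathcal N_i$ of size at most $e^{Cd(i+1)}$. Apply the moment form of Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) and a union bound. With probability at least $1-e^{-D}$, the deviation is $O(\sqrt{kR})$ on $\mathcal N_0$. On the same event, for every $i$ and every pair in $\mathcal N_i\cup\mathcal N_{i+1}$ at distance at most $4\cdot2^{-i}$, the deviation of the difference is $O(\delta_i)$, where
$$\delta_i=\sqrt{kR\,2^{-i}(i+1)}+k(i+1)\big(1\wedge(2^{-i}R/k)\big).$$
For every $I\ge0$,
$$\sum_{i\ge I}\delta_i\lesssim\sqrt{kR}\,2^{-I/4}+k\log^2(eR/k)\lesssim\sqrt{kR}\,(2^{-I}+k/R)^{1/4}.$$
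The map $p\mapsto(\mathbb E_n-\mathbb E)F_p$ is continuous, so chaining from level $0$ proves the first claim. This also proves the second claim when $\zeta\ge1$. For $0<\zeta<1$, choose $I$ with $2^{-I}\le\zeta<2^{1-I}$. Chain both points from level $I$, and compare their nearest points in $\mathcal N_I$. ∎

**Lemma D.2.** *Let $\beta=\infty$. With probability at least $1-e^{-cd}$, both statements hold:*

1. *$\#\{i:a_i\le s\}\ge cns$ for all $s\in[\kappa,1]$;*
2. *$\big\|\sum_i\phi(a_i)z_i\big\|\ge\frac{\sqrt d}2\big(\sum_i\phi(a_i)^2\big)^{1/2}$ for every nonincreasing function $\phi$.*

*Proof.* We have $\mathbb P(a_i\le s)\ge s/2$ for $s\le1$. The first claim follows from Chernoff's bound at the $O(\log n)$ values $s=2^l\kappa\le1$.

For the second claim, condition on the $a_i$ and sort them. The vectors $(\phi(a_i))_i$ then lie in the monotone cone of $\mathbb R^n$. Let $\mathcal T$ be the intersection of this cone with the unit sphere. Its Gaussian width satisfies $w(\mathcal T)^2\le\sum_{i\le n}1/i$ (Amelunxen et al., 2014). Gordon's theorem (Gordon, 1988) states that an $m\times n$ standard Gaussian matrix $G$ satisfies
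$$\min_{p\in\mathcal T}\|Gp\|\ge\sqrt{m-1}-w(\mathcal T)-x$$
with probability at least $1-e^{-x^2/2}$. Take $G=[z_1,\dots,z_n]$, $m=d-1$ and $x=\sqrt d/4$, and use (3.1). ∎

### D.2 Gaussian conditioning

**Lemma D.3** (Bolthausen, 2014; Bayati and Montanari, 2011). *Let $G$ be a standard Gaussian matrix. Suppose that finitely many products $Gv$ and $G^\top u$ are requested. Each query may depend on earlier answers and on side information independent of $G$. Let $V$ and $U$ be the spans of the right and left queries. Given the answers and the side information, $G-P_{U^\perp}GP_{V^\perp}$ is determined, and $P_{U^\perp}GP_{V^\perp}$ has the law of $P_{U^\perp}G'P_{V^\perp}$ for an independent copy $G'$ of $G$.*

This follows by induction on the number of queries. Given the past, each new answer is a fixed linear function of the remaining Gaussian block.
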